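# Exact Detection Boundaries for a Change-Point in Dynamic Networks with Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a change in a sequence of $T$ partially observed networks on $n$ nodes. The observed expected degrees are at most $\omega$, and the change is measured in spectral norm. Enikeeva and Klopp found the minimax detection boundary up to constants when $\omega\gtrsim(\log n+\log\log T)^2$. We find its order for all $n$, $T$ and $\omega$. Three regimes appear, and we obtain the exact constant inside each of them. For sparse networks with $\omega\gg\log n+\log\log T$, sampling rate $\rho$ and $T\ge3$, the boundary at an unknown location is $(1+\rho-\rho/T+o(1))\sqrt{\omega/T}$. The constant drops to $1$ when at least two networks lie on each side of the change. For smaller degrees, it is the value of an extremal problem solved by cliques. All the tests run in polynomial time.

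## 1 Introduction

A network that is monitored over time may change abruptly, and each snapshot may reveal only some of its links. Enikeeva and Klopp (2025) asked how large such a change must be to be detectable, when the only structural assumption is a bound $\omega$ on the observed expected degrees.

Their answer is accurate up to a constant factor once $\omega$ exceeds a squared logarithm. It leaves out very sparse networks, including those of bounded degree. It also cannot show whether the location of the change, or the sampling rate at fixed $\omega$, matters to first order. This paper addresses both points.

### 1.1 Contributions and comparison with previous results

Let $r^*$ be the minimax detection boundary multiplied by $\sqrt T$. For an unknown location, the main result of Enikeeva and Klopp (2025) gives, when $\omega\ge2$,
$$c\sqrt\omega\le r^*\le4\sqrt6(1+\epsilon)\sqrt\omega+C\log(n\log T).\tag{1}$$
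For a given location, $4\sqrt6$ becomes $4\sqrt2$. We know of no sharper published result for this problem.

Related results assume a bound on the largest connection probability. In that setting, Ghoshdastidar et al. (2020) obtain the two-sample rate in spectral norm up to a logarithm, which they remove for a single pair of graphs. Bhattacharyya et al. (2020) treat very sparse sequences by trimming nodes of high degree. Other separations are considered by Wang et al. (2021), Fan et al. (2025) and Dan (2026). These works concern rates.

Exact thresholds are known for structured signals. Examples are the two-community block model (see Mossel et al., 2015, for the lower bound) and the outlier transition for a low-rank mean in isotropic noise (Bandeira et al., 2024). In our problem the change has arbitrary rank and the variances are unknown. The resulting constant can differ from the usual spectral threshold.

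Our contributions are the following.

1. We find the order of $r^*$ for all $n,T,\omega$ and every set of candidate locations (Theorem 1). For $\omega\ge1$, the logarithm in (1) is replaced by its square root, with a matching lower bound.
2. We find the exact constant above logarithmic degree, including its dependence on the sampling rate and the location (Theorem 2).
3. We find the exact constants below logarithmic degree (Theorem 3).

At the crossovers between regimes, and for dense networks with $\omega\gtrsim\log n+\log\log T$, we determine only the order of $r^*$.

Section 2 describes the model and Section 3 presents the tests and results. The proofs are in the appendices, where borrowed techniques are credited as they are used.

### 1.2 Notation

We write $\|M\|$ for the operator norm, $|y|$ for the Euclidean norm, $\odot$ for the entrywise product and $\preceq$ for the semidefinite order. A scalar in a matrix expression stands for that multiple of the identity. We set $\bar\omega=\omega\wedge1$ and $v(p)=p(1-p)$. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}(\cdot,\cdot)$.

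Limits are taken along arbitrary sequences of parameters, so every $o(1)$ is uniform in the quantities left unspecified. We write $a\sim b$ if $a/b\to1$.

## 2 Modeling sparse dynamic networks with missing links

Let $n,T\ge2$. At time $s$, a pair $i<j$ is linked with probability $\Theta^s_{ij}$ and sampled with probability $\Pi_{ij}$, all independently. We observe the symmetric matrices $Y^1,\dots,Y^T$ of sampled links. Their entries above the diagonal are independent Bernoulli variables with means $\Pi\odot\Theta^s$.

For $0<\omega\le n-1$ and $0<\rho\le1$, we assume that these means belong to
$$\mathcal P(\omega,\rho)=\Big\{P\in[0,\rho]^{n\times n}:\ P=P^{\mathsf T},\ P_{ii}=0,\ \textstyle\sum_jP_{ij}\le\omega\ \text{ for all }i\Big\}.$$
The case $\rho=1$ leaves $\Pi$ unrestricted and is exactly the class of Enikeeva and Klopp. Sampling at uniform rate $\rho$ from networks with expected degrees at most $\kappa$ gives $\mathcal P(\rho\kappa,\rho)$.

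## 3 Change-point detection problem

Suppose that $\mathbb EY^s=P$ for $s\le\tau$ and $\mathbb EY^s=Q$ for $s>\tau$, with $P,Q\in\mathcal P(\omega,\rho)$. The location $\tau$ belongs to a nonempty set $\mathcal D\subset\{1,\dots,T-1\}$. Problem (P1) has $\mathcal D=\{\tau\}$, and problem (P2) has $\mathcal D=\{1,\dots,T-1\}$.

Put $m_t=t(T-t)/T$ and $m=\max_{\tau\in\mathcal D}m_\tau$. We test
$$\mathrm H_0:\ P=Q\qquad\text{against}\qquad\mathrm H_1(r):\ \tau\in\mathcal D,\ \ \sqrt{m_\tau}\,\|P-Q\|\ge r.$$
We call $\sqrt{m_\tau}\|P-Q\|$ the energy of the change.

### 3.1 Definitions from minimax testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

**Definition 1.** The detection boundary $r^*$ is the infimum of those $r$ for which some test has type I error at most $\alpha$ throughout $\mathrm H_0$ and type II error at most $\beta$ throughout $\mathrm H_1(r)$.

The boundary $\mathcal R^*$ of Enikeeva and Klopp equals $r^*/\sqrt T$. Since $\|P-Q\|\le2\omega$, the alternative is empty for $r>2\omega\sqrt m$. Hence
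$$r^*\le2\omega\sqrt m.\tag{2}$$

### 3.2 Matrix CUSUM statistic

Let $w_s(t)=\sqrt{m_t}/t$ for $s\le t$ and $w_s(t)=-\sqrt{m_t}/(T-t)$ for $s>t$. The Matrix CUSUM statistic is $Z(t)=\sum_sw_s(t)Y^s$. With $x_t=\log(t/(T-t))$, direct computation gives
$$|w_s(t)|\le m_t^{-1/2},\qquad\langle w(t),w(\tau)\rangle=e^{-|x_t-x_\tau|/2},\qquad\tfrac14Te^{-|x_t|}\le m_t\le Te^{-|x_t|},\tag{3}$$
$$\Delta(t):=\mathbb EZ(t)=e^{-|x_t-x_\tau|/2}\sqrt{m_\tau}\,(P-Q).\tag{4}$$

**Definition 2.** Let $J$ be the number of distinct values of $\lfloor x_\tau\rfloor$ over the $\tau\in\mathcal D$ with $m_\tau\omega\ge1$. Set $L=\log\big(n(J+1)\big)$.

In (P1), $L=\log n+O(1)$. In (P2), consecutive $x_t$ differ by at most $\log4$, so (3) gives
$$L=\log n+\log\log(3+T\bar\omega)+O(1).$$

Given $r$, call $\tau\in\mathcal D$ *feasible* if $2\omega\sqrt{m_\tau}\ge r$. Only feasible locations occur in $\mathrm H_1(r)$. Let $\mathcal T$ be a maximal set of feasible points whose $x$-values are at least $1/L$ apart. By (4), every alternative has a point $t\in\mathcal T$ with
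$$|x_t-x_\tau|\le1/L,\qquad\|\Delta(t)\|\ge e^{-1/(2L)}r\ge0.4\,r.\tag{5}$$
Our upper bounds always have $r^2\ge4\omega$ or $\omega\ge2$. Feasible points then satisfy $m_\tau\omega\ge1$, so
$$n|\mathcal T|\le(L+1)e^L.\tag{6}$$

### 3.3 Separation rate at every sparsity level

The first test is the Matrix CUSUM test on this grid. It rejects when $\max_{t\in\mathcal T}\|Z(t)\|$ exceeds a threshold.

**Theorem 1.** *Let $\rho=1$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $n,T,\omega$ and $\mathcal D$,*
$$c\min\{\omega+\bar\omega L,\ m\omega^2\}\ \le\ (r^*)^2\ \le\ C\min\{\omega+\bar\omega L,\ m\omega^2\}.$$

*Proof.* The upper bound follows from (2) and Lemma 1(i). If the lower bound failed, there would be a sequence along which $(r^*)^2$ is negligible compared with the minimum. By Lemma 6, that sequence has $\bar\omega L/\omega\to\infty$, so $L\to\infty$ and $\omega=o(L)$. Lemmas 8 and 13(a) then give a contradiction. ∎

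**Remark 1.** In (P2) with $\omega\ge1$, Theorem 1 reads
$$\mathcal R^*\asymp\omega\wedge\sqrt{\frac{\omega+\log n+\log\log(3+T)}{T}}.$$
For growing $\omega$, the rate $\sqrt{\omega/T}$ therefore holds if and only if $\omega\gtrsim L$.

### 3.4 Exact boundary above logarithmic degree

To reach the exact constant, we estimate the noise level at each node. Let $\widehat D(t)$ be diagonal, with
$$\widehat D_{ii}(t)=\Big(1-\frac tT\Big)\sum_jY^1_{ij}(1-Y^2_{ij})+\frac tT\sum_jY^T_{ij}(1-Y^{T-1}_{ij}).$$
For $\epsilon\in(0,1/4)$ and $\theta=1+\epsilon$, define
$$\widehat H_\pm(t)=\theta+\frac{\widehat D(t)}{\theta\omega}\mp\frac{Z(t)}{\sqrt\omega}.$$
This is an analogue of the Bethe Hessian of Saade et al. (2014). The *variance-corrected test* accepts if and only if, for all $t\in\mathcal T$ and both signs,
$$\widehat H_\pm(t)\succeq\epsilon^2/2\qquad\text{and}\qquad\min_i\big(\widehat H_\pm(t)^{-1}\big)_{ii}\ge1-2\epsilon.\tag{7}$$
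The second condition lets us control changes of arbitrary rank, even when $\widehat D$ is biased.

**Theorem 2.** *Suppose that $\omega/L\to\infty$ and $\omega/(\rho n)\to0$. Then*
$$r^*\sim(1+b)\sqrt\omega,\qquad b=\rho\Big(1-\frac1T\Big)\max_{\tau\in\mathcal D}\big(\mathbf 1_{\{\tau=1\}}+\mathbf 1_{\{\tau=T-1\}}\big).$$

*Proof.* Lemmas 2 and 3 give the upper bound, and Lemma 7 gives the lower bound. Let $\epsilon\downarrow0$. ∎

The term $b$ has a simple origin. When one side of the change contains a single network, its randomness cannot be distinguished from irregularity of its mean. Part of the noise can then be moved into $P-Q$ without changing the law of the data.

**Corollary 1 (uniform sampling).** *Let links be sampled at rate $\rho$ from networks with expected degrees at most $\kappa=o(n)$. Assume $T\ge3$ and $\rho\kappa\gg\log n+\log\log T$. In (P2), the detection boundary for $\sqrt{\frac\tau T(1-\frac\tau T)}\,\|\Theta^{\tau+1}-\Theta^\tau\|$ is asymptotic to*
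$$\Big(1+\rho-\frac\rho T\Big)\sqrt{\frac{\kappa}{\rho T}}.$$

This is Theorem 2 with $\omega=\rho\kappa$, divided by $\rho\sqrt T$.

**Remark 2.** For $\rho=1$ and $T\ge3$, the constant $4\sqrt6$ in (1) is replaced by the optimal value $2-1/T$. For a given $\tau\in\{2,\dots,T-2\}$, the constant $4\sqrt2$ is replaced by $1$.

**Remark 3.** The arXiv version of Enikeeva and Klopp (2025) states the lower bound in (1) with $c=(2\log(1+4(1-\alpha-\beta)^2))^{1/4}$. This exceeds $1$ when $\alpha+\beta<0.59$, and is then incompatible with Theorem 2. Step 4 of that proof applies a Rademacher chaos bound to $\mathbf 1\mathbf 1^{\mathsf T}-I$ without normalizing its operator norm. The order of their bound is unaffected.

### 3.5 Exact boundary below logarithmic degree

Define
$$\nu=\nu(\omega)=\max_{2\le k\le n}\ 4\Big(1-\frac1k\Big)\,v\Big(\frac{\omega}{k-1}\wedge\frac12\Big).\tag{8}$$
By Lemma 13, the maximum is attained at $k_*=n\wedge(\lceil2\omega\rceil+1)$. In particular, $\nu=2\omega(1-\omega)$ for $\omega\le1/2$, and $\nu\to1$ as $\omega\to\infty$.

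**Theorem 3.** *Let $\rho=1$, $L\to\infty$ and $\omega/L\to0$.*

*(i) If $m\omega^2/(\bar\omega L)\to\infty$, then $r^*\sim\sqrt{\nu L}$.*

*(ii) If $m\omega^2/(\bar\omega L)\to0$, then $r^*\sim2\omega\sqrt m$.*

For bounded $\omega$ we use a *trimmed test*. Let $\widehat P$ and $\widehat Q$ be the averages of $Y^s$ over $s\le t$ and $s>t$. Let $U_t$ contain the nodes whose row sums in both averages are at most $(1+\epsilon)\omega$. The test rejects if, for some $t\in\mathcal T$, the principal submatrix of $Z(t)$ on $U_t$ has norm above $(1+5\epsilon)\sqrt{\nu L}$.

*Proof of Theorem 3.* For the upper bound in (i), pass to a subsequence on which $\omega$ tends to infinity or stays bounded. Use Lemma 1(ii) in the first case, and Lemmas 4 and 5 in the second. The lower bound is Lemma 8. Part (ii) follows from (2) and Lemma 9. Let $\epsilon\downarrow0$ throughout. ∎

## A Upper bound results

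Throughout the appendices, $\epsilon\in(0,1/4)$ is fixed. A *noise matrix of level $\omega$* is a symmetric matrix $X$ with zero diagonal and entries
$$X_{ij}=\sum_sw_{ijs}(Y_{ijs}-\mathbb EY_{ijs}),\qquad\sum_sw_{ijs}^2\le1\qquad(i<j),$$
where the $Y_{ijs}$ are independent Bernoulli variables and the variances $S_{ij}=\operatorname{Var}X_{ij}$ have row sums at most $\omega$. We denote by $D$ the diagonal matrix of these row sums.

Under either hypothesis, $X(t)=Z(t)-\Delta(t)$ is such a matrix, with $S_{ij}\le\bar\omega$. For a unit vector $u$,
$$\operatorname{Var}\big(u^{\mathsf T}Z(t)u\big)=4\sum_{i<j}S_{ij}u_i^2u_j^2\le2\bar\omega.\tag{9}$$

### A.1 The Matrix CUSUM test

**Lemma 1.** *(i) Let $r=C\sqrt{\omega+\bar\omega L}$, with $C=C(\alpha,\beta)$ large. The test with threshold $r/5$ has errors at most $\alpha$ and $\beta$.*

*(ii) Let $\omega\to\infty$, $\omega=o(L)$ and $r=(1+2\epsilon)\sqrt L$. The test with threshold $(1+\epsilon)\sqrt L$ has vanishing errors.*

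*Proof.* (i) Take $C\ge2$ and $\ell=\log(2(L+1)e^L/\alpha)=O(L)$. If $\omega\ge1$, apply Lemma 10(a). If $\omega<1$, feasibility gives $m_t\ge L/\omega$, and we apply Lemma 10(c) with $\delta=1$, $\lambda=\sqrt{L/\omega}$ and $\gamma\le e$. By (6), in both cases
$$\max_{t\in\mathcal T}\|X(t)\|\le C'\sqrt{\omega+\bar\omega L}$$
with probability at least $1-\alpha$, where $C'$ depends only on $\alpha$. This bounds the type I error when $C\ge5C'$.

Under an alternative, take $t$ from (5) and apply (9) to a leading eigenvector of $\Delta(t)$. Chebyshev's inequality gives $\|Z(t)\|\ge0.4r-\sqrt{2\bar\omega/\beta}>r/5$ with probability at least $1-\beta$.

(ii) For the type I error, use (6) and Lemma 10(b) with $\ell=L+2\log L$. For the type II error, (5) and (9) give $\|Z(t)\|\ge(1-o(1))r-O_{\mathbb P}(1)$. ∎

### A.2 The variance-corrected test

Assume the conditions of Theorem 2 and set $r=(1+b+4\epsilon)\sqrt\omega$. Define $H_\pm(t)$ by replacing $\widehat D(t)$ with its expectation in $\widehat H_\pm(t)$.

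The matrices $\widehat D(t)$ involve only $2n$ sums of independent Bernoulli variables, each with mean at most $\omega$. Since $\omega\gg\log n$, Bernstein's inequality gives
$$\max_{t,\pm}\|\widehat H_\pm(t)-H_\pm(t)\|=o_{\mathbb P}(1).\tag{10}$$

**Lemma 2.** *The type I error of test (7) tends to zero.*

*Proof.* Fix $t$ and a sign, and absorb the sign into $X$. Under $\mathrm H_0$ we have $\mathbb E\widehat D=D$, so $H=\theta+D/(\theta\omega)-X/\sqrt\omega$. By Lemma 11 with small $\delta$, with probability at least $1-e^{-c\omega}$,
$$H\succeq\epsilon-\delta-(1-1/\theta)D/\omega\succeq\epsilon^2/\theta-\delta\succeq3\epsilon^2/4.\tag{11}$$

Apply Lemma 12. The resulting matrix $B$ is diagonal. Let $g_i$ be the smallest coordinate of $g$. If $g_i<1/\theta$, then
$$0<B_{ii}\le\theta+(D_{ii}/\omega)(1/\theta-g_i)\le\theta+1/\theta-g_i.$$
Since $g_iB_{ii}=1+o(1)$, this gives $(\theta-g_i)(1/\theta-g_i)\le o(1)$. Thus every coordinate of $g$ is at least $1/\theta-o(1)$.

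We next obtain an exponential probability bound. Fix any $i$, and put $y=H^{-1}e_i$ and $H'=H-e_ie_i^{\mathsf T}/(1-\epsilon)$. With probability tending to one, $y_i\ge1/\theta-o(1)$ and $|y|\le2/\epsilon^2$. Moreover,
$$y^{\mathsf T}H'y=y_i\Big(1-\frac{y_i}{1-\epsilon}\Big).$$
As $1/\theta>1-\epsilon$, the median of $\lambda_{\min}(H')$ is below a negative constant. By (15), $\lambda_{\min}(H')<0$ with probability at least $1-4e^{-c\omega}$.

When $H\succ0$, this forces $(H^{-1})_{ii}>1-\epsilon$, because $z_i^2\le(H^{-1})_{ii}\,z^{\mathsf T}Hz$ for every $z$. There are $2n|\mathcal T|=e^{o(\omega)}$ choices of $i$, $t$ and sign. A union bound, (10) and (11) show that (7) holds with probability tending to one. ∎

**Lemma 3.** *The type II error of test (7) over $\mathrm H_1(r)$ tends to zero.*

*Proof.* We first bound the bias of $\widehat D$. We have
$$D_{ii}(\tau)=(1-\tau/T)\sum_jv(P_{ij})+(\tau/T)\sum_jv(Q_{ij}).$$
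The first sum in $\widehat D_{ii}$ is unbiased for $\sum_jv(P_{ij})$ unless $\tau=1$. In that case its bias is $\sum_jP_{ij}(P_{ij}-Q_{ij})\le\rho\omega$. The second sum behaves symmetrically. Hence $\mathbb E\widehat D(\tau)\preceq D(\tau)+b\omega$.

For $t$ as in (5), both $|t-\tau|/T$ and $|w(t)-w(\tau)|$ tend to zero. Therefore
$$\mathbb E\widehat D(t)\preceq D(t)+(b+o(1))\omega.\tag{12}$$

Suppose that the acceptance probability stays bounded away from zero along a sequence of alternatives. We may assume $\lambda_{\max}(\Delta(t))=\|\Delta(t)\|$, since the other sign is symmetric. Write $H=H_+(t)$.

Acceptance for both signs gives $\|Z(t)\|/\sqrt\omega\le\theta+\|\widehat D(t)\|/\omega$. By (10) and Lemma 10(a), it follows that $\|\Delta(t)\|=O(\sqrt\omega)$. Also, with probability bounded away from zero,
$$H\succeq\epsilon^2/3,\qquad\min_i(H^{-1})_{ii}\ge1-2\epsilon-o(1).$$
By (15), $H\succeq\epsilon^2/4$ with probability tending to one. Lemma 12 therefore applies, and the last display forces $\min_ig_i\ge1-2\epsilon-o(1)$. Positivity of $B$ and (12) now give
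$$\frac{\Delta(t)}{\sqrt\omega}\preceq\theta+\frac{\mathbb E\widehat D(t)}{\omega}-(1-2\epsilon)\frac{D(t)}{\omega}+o(1)\preceq1+b+3\epsilon+o(1).$$
This contradicts (5). ∎

### A.3 The trimmed test

Let $\omega$ be bounded, $L\to\infty$ and $r=(1+6\epsilon)\sqrt{\nu L}$. Then $\nu\asymp\omega$, and feasible points satisfy $m_t\ge\nu L/(4\omega^2)$. We use Lemma 10(c) with $\ell=2L$ and $\lambda=\epsilon^{-1}\sqrt{L/\nu}$. Its factor $\gamma\le\exp(2\omega/(\epsilon\nu))$ is bounded independently of $\delta$.

**Lemma 4.** *The type I error of the trimmed test tends to zero.*

*Proof.* Let $1/\delta$ be a large fixed integer. Call a pair *light* if $P_{ij}\le\delta\omega$, and *heavy* otherwise. By Lemma 10(c) and (6), with probability tending to one the light part of every $Z(t)$ has norm at most
$$2\epsilon\sqrt{\nu L}+2\sqrt{\gamma\omega}+\gamma\delta\omega\lambda\le3\epsilon\sqrt{\nu L}.$$

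The heavy pairs form a graph of maximum degree at most $1/\delta$. Those with $|Z_{ij}(t)|\le\epsilon\delta\sqrt{\nu L}$ thus contribute at most $\epsilon\sqrt{\nu L}$ to the norm. Call the remaining heavy pairs inside $U_t$ *large*.

For a pair $e$, let
$$I_e=t\,\mathrm{kl}(\widehat P_e,P_e)+(T-t)\,\mathrm{kl}(\widehat Q_e,P_e).$$
On $U_t$, the matrices $P,\widehat P,\widehat Q$ have row sums at most $(1+\epsilon)\omega$. For any set $F$ of pairs inside $U_t$, Cauchy–Schwarz and Lemma 13 give
$$\|Z(t)_F\|^2\le t\|(\widehat P-P)_F\|^2+(T-t)\|(\widehat Q-P)_F\|^2\le(1+\epsilon)\nu\sum_{e\in F}I_e.\tag{13}$$
Here the subscript $F$ sets all other entries to zero. In particular, every large pair has $I_e>\epsilon^2\delta^2L/(1+\epsilon)$.

Set $K=\lceil(1+\epsilon)^2/(\epsilon\delta)^2\rceil$. By Chernoff's bound, each of the two independent terms in $I_e$ exceeds $x$ with probability at most $2e^{-x}$. Their exponential moments of any fixed order below one are therefore bounded. For a fixed $F$ with $|F|\le K$, Markov's inequality gives
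$$\mathbb P\Big(\sum_{e\in F}I_e>(1+\epsilon)L\Big)=O\big(e^{-(1+\epsilon/2)L}\big).$$
The heavy graph has $O(n)$ connected sets of at most $K$ edges. By (6), with probability tending to one, all of them satisfy $\sum_FI_e\le(1+\epsilon)L$ for every $t\in\mathcal T$.

On this event, no connected set of $K$ large pairs exists. Each component of large pairs thus has fewer than $K$ edges, and (13) bounds its norm by $(1+\epsilon)\sqrt{\nu L}$. The components are disjoint, so the same bound holds for their union. Adding the three contributions gives $(1+5\epsilon)\sqrt{\nu L}$. ∎

**Lemma 5.** *The type II error of the trimmed test over $\mathrm H_1(r)$ tends to zero.*

*Proof.* Take $t$ from (5) and a unit vector $u$ with $|u^{\mathsf T}\Delta(t)u|=\|\Delta(t)\|$. Chebyshev's inequality gives $\mathbb P(i\notin U_t)\le2/(\epsilon^2m_t\omega)\to0$. The part $u'$ of $u$ outside $U_t$ therefore satisfies $\mathbb E|u'|^2\to0$.

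Lemma 10(c) with $\delta=1$ gives $\|X(t)\|=O_{\mathbb P}(\sqrt{\nu L})$. By (9), the trimmed norm is at least
$$|u^{\mathsf T}Z(t)u|-2\|Z(t)\|\,|u'|=(1-o_{\mathbb P}(1))\|\Delta(t)\|.$$
By (5), this exceeds the threshold with probability tending to one. ∎

## B Lower bound results

### B.1 General construction

Suppose that a prior puts mass $1-\delta$ on $\mathrm H_1(r)$. Let $\bar\Lambda$ be the likelihood ratio of its mixture with respect to a null law $\mathbb P_0$. The two maximal errors of any test then add up to at least
$$1-\delta-\tfrac12\mathbb E_0|\bar\Lambda-1|.$$
We also use $\mathbb E_0|\bar\Lambda-1|\le(\mathbb E_0\bar\Lambda^2-1)^{1/2}$.

Take $\lfloor n/k\rfloor$ disjoint blocks of $k$ nodes. Under $\mathbb P_0$, pairs within a block have probability $p\le1/2$, and all other pairs have probability zero. An alternative selects one block, a location $\tau$ and signs $\zeta\in\{\pm1\}^k$. In that block, the probability at time $s$ is
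$$p+h\,w_s(\tau)\zeta_i\zeta_j.$$
Its energy is $h(k-1)$.

Likelihood ratios for different blocks are independent under $\mathbb P_0$. For the same block, independence of the entries and $1+x\le e^x$ give
$$\mathbb E_0\Lambda_{\tau,\zeta}\Lambda_{\tau',\zeta'}\le\exp\Big(\frac{h^2}{v(p)}\langle w(\tau),w(\tau')\rangle\sum_{i<j}\zeta_i\zeta_j\zeta_i'\zeta_j'\Big).\tag{14}$$
Take $\tau=\tau'$ and independent uniform signs. The sum in (14) is at most $\langle\zeta,\zeta'\rangle^2/2$, and $\langle\zeta,\zeta'\rangle$ is sub-Gaussian with variance proxy $k$. The average of (14) is therefore at most $(1-kh^2/v(p))^{-1/2}$ when $kh^2<v(p)$.

### B.2 Changes with random signs

The first lemma uses the prior of Enikeeva and Klopp.

**Lemma 6.** *If $\rho=1$, then $(r^*)^2\ge c(\alpha,\beta)\min\{\omega,m\omega^2\}$.*

*Proof.* Take $k=n$, $p=\omega/(2(n-1))$, $h=r/(n-1)$, uniform signs, and $\tau$ with $m_\tau=m$. By (3), the alternatives belong to the model if $r\le\omega\sqrt m/2$. Also $kh^2/v(p)\le8r^2/\omega$. Hence $\mathbb E_0\bar\Lambda^2-1<4(1-\alpha-\beta)^2$ when $r^2/\omega$ is small enough. ∎

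For the endpoints, we combine this prior with random mean matrices. Ghoshdastidar et al. (2020) use random mean matrices to rule out Frobenius-norm testing from a single pair of graphs.

**Lemma 7.** *Under the conditions of Theorem 2, eventually $r^*\ge(1+b-5\epsilon)\sqrt\omega$.*

*Proof.* **Step 1. A hidden block.** Choose $\tau$ attaining the maximum in $b$, and an integer $k$ with $\omega/\rho\ll k\ll n$. Set
$$p=\frac{(1-\epsilon)\omega}{k-1},\qquad h=\frac{(1-\epsilon)\sqrt\omega}{k-1}.$$
Since $h/p\to0$ and $p=o(\rho)$, these alternatives belong to the model. Choose the block and the signs uniformly. As $kh^2/v(p)\to1-\epsilon$, we have $\mathbb E_0\bar\Lambda^2-1=O(k/n)\to0$. This proves the lemma when $b=0$.

**Step 2. Randomizing the mean.** If $\tau=1$, replace each $P_{ij}$ in the selected block by an independent variable $P'_{ij}\in\{0,\rho\}$ with mean $P_{ij}$. If $\tau=T-1$, do the same for $Q$. Denote the resulting pair by $(P',Q')$.

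Each randomized matrix generates only one observation, so the mixture law of the data is unchanged. By Bernstein's inequality, $P',Q'\in\mathcal P(\omega,\rho)$ with probability tending to one.

**Step 3. The new energy.** Condition on the block and the signs. On the block,
$$\sqrt{m_\tau}(P'-Q')=\Delta+X,\qquad\Delta=h(\zeta\zeta^{\mathsf T}-I).$$
Here $m_\tau=1-1/T$, and each randomized entry has variance $(1+o(1))\rho p$. Thus $X$ is a noise matrix with $D_{ii}=(1-\epsilon+o(1))b\omega$ for every $i$.

Let $z-\epsilon$ be a median of $\lambda_{\max}(\Delta+X)/\sqrt\omega$. It is bounded, by Lemma 10(a). By (15), Lemma 12 applies with $A=z-\Delta/\sqrt\omega$. Put $y=z-\min_i(Vg)_i$. Then
$$y-\Delta/\sqrt\omega\succeq B\succ0,$$
so $y\ge1-\epsilon$ and $B_{ii}\le y$. Since $(B^{-1})_{ii}\ge1/B_{ii}$, we get $g_i\ge1/y-o(1)$. Consequently,
$$z\ge y+(1-\epsilon)b/y-o(1)\ge1+b-3\epsilon-o(1).$$
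The last step uses $b\le1$, $\epsilon b/y\le2\epsilon$, and $y+b/y-1-b=(y-1)(1-b/y)\ge-\epsilon$.

By (15), the energy is at least $(1+b-5\epsilon)\sqrt\omega$ with prior probability tending to one. ∎

### B.3 Changes on small blocks

The next construction mixes over well-separated time scales, as in Liu et al. (2021) and Verzelen et al. (2023).

**Lemma 8.** *Let $\rho=1$, $L\to\infty$ and $\omega\le L$. Eventually,*
$$(r^*)^2\ge r^2:=\min\{(1-\epsilon)^4\nu L,\ \epsilon^2m\omega^2/16\}.$$

*Proof.* **Step 1. The prior.** Take $k=k_*$, $\zeta=\mathbf 1$, $h=r/(k-1)$ and
$$p=\frac1{1+\epsilon}\Big(\frac\omega{k-1}\wedge\frac12\Big).$$
Then $(k-1)p\ge\omega/4$. Call $\tau\in\mathcal D$ *admissible* if $r\le\epsilon\omega\sqrt{m_\tau}/4$. For such $\tau$, (3) gives $h|w_s(\tau)|\le\epsilon p$, so the alternative belongs to the model.

The maximizer of $m_\tau$ is admissible. So is every $\tau\in\mathcal D$ with $m_\tau\omega\ge32L/\epsilon^2$, because $\nu\le2\omega$. By (3), the locations with $1\le m_\tau\omega<32L/\epsilon^2$ account for $O(\log L)$ values of $\lfloor x_\tau\rfloor$.

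We can therefore select at least $c(J+1)/\log^2L$ admissible locations whose $x$-values are at least $4\log L$ apart. Take the uniform prior on these locations and on the blocks. Since $k\le2L+2$, it has $N=e^{(1-o(1))L}$ atoms.

**Step 2. Truncation.** Put $\mathcal I=\binom k2h^2/(2v(p))$. By (8),
$$\mathcal I\le(1+\epsilon)r^2/\nu\le(1+\epsilon)(1-\epsilon)^4L.$$
Each likelihood ratio $\Lambda$ is a product of independent factors $1+\xi$, where $\mathbb E_0\xi=0$, $|\xi|\le\epsilon$ and $\sum\mathbb E_0\xi^2=2\mathcal I$. Taylor's formula gives
$$\mathbb E_0\Lambda^{1+\epsilon}\le\exp\Big(\frac{\epsilon(1+\epsilon)}{1-\epsilon}\mathcal I\Big)\le e^{\epsilon(1-\epsilon)L}.$$
Hence $\Lambda'=\Lambda\mathbf 1\{\Lambda\le e^{(1-\epsilon/2)L}\}$ satisfies $\mathbb E_0(\Lambda-\Lambda')\le e^{-\epsilon^2L/2}\to0$.

**Step 3. The second moment.** By (3) and (14), two distinct atoms have cross moment at most $\exp(2\mathcal I/L^2)=1+o(1)$. The average of the $\Lambda'$ thus has mean $1-o(1)$ and second moment at most
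$$e^{(1-\epsilon/2)L}/N+1+o(1)=1+o(1).$$
Together with Step 2, this gives $\mathbb E_0|\bar\Lambda-1|\to0$. ∎

**Lemma 9.** *Under the conditions of Theorem 3(ii), eventually $r^*\ge2(1-2\epsilon)\omega\sqrt m$.*

*Proof.* Put $k=\lceil2\omega\rceil+1$. The assumption gives $mk\omega=o(L)$. By (3), $J=O(\log L)$, and hence $L\sim\log n$.

Use $N=\lfloor n/(2k)\rfloor=e^{(1-o(1))L}$ blocks, each divided into two halves of size $k$. On a block, let $P^\circ$ equal $\omega/(k-1)$ within halves and zero across. Let $Q^\circ$ equal $\omega/k$ across halves and zero within. The sign vector of the halves shows that $\|P^\circ-Q^\circ\|=2\omega$.

Under the null, every block has mean $Q=(1-\epsilon)Q^\circ+\epsilon P^\circ$. Choose $\tau$ with $m_\tau=m$. By time reversal we may assume $\tau\le T/2$, so $\tau\le2m$. Under the alternative, a uniformly chosen block has mean $P=(1-\epsilon)P^\circ+\epsilon Q^\circ$ up to time $\tau$. The energy is $2(1-2\epsilon)\omega\sqrt m$, and
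$$\mathbb E_0\bar\Lambda^2-1\le\frac1N\exp\Big(\tau\sum_e\frac{(P_e-Q_e)^2}{v(Q_e)}\Big)\le\frac1Ne^{8mk\omega/\epsilon}\to0.\qquad∎$$

## C Auxiliary results

In Sections C.1 and C.2, $X$ is an $n\times n$ noise matrix of level $\omega$, and $E_{ij}=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$.

### C.1 Concentration inequalities for noise matrices

For deterministic symmetric $A$, the variable $f=\lambda_{\min}(A-X/\sqrt\omega)$ is a concave, $\sqrt{2/\omega}$-Lipschitz function of independent $[0,1]$-valued variables. The convex concentration inequality of Talagrand (1995) gives
$$\mathbb P(|f-\operatorname{med}f|>x)\le4e^{-\omega x^2/8}.\tag{15}$$

**Lemma 10.** *For $\ell>0$, each bound below holds with probability at least $1-2ne^{-\ell}$.*

*(a) $\|X\|^2\le(4+\epsilon)\omega+C_\epsilon\ell$.*

*(b) $\|X\|^2\le C_\epsilon\omega+(1+\epsilon)\ell$.*

*(c) Suppose $S_{ij}\le\delta\omega$ for all $i,j$, where $1/\delta$ is an integer. For $\lambda>0$ and $\gamma=\exp(\lambda\max|w_{ijs}|)$,*
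$$\|X\|\le\ell/\lambda+2\sqrt{\gamma\omega}+\gamma\delta\omega\lambda.$$

For uniformly bounded entries, a bound of type (a) is due to Latała et al. (2018). Step 1 below is a version of the extremum principle of Brailovskaya and van Handel (2024). The use of Stahl's theorem for comparison follows Tropp (2026).

*Proof.* **Step 1. Gaussian matrices.** Let $\Gamma$ be symmetric with zero diagonal and independent centered Gaussian entries. Suppose their variances $a_{ij}\le1$ have row sums at most an integer $d$. We claim that
$$\mathbb E\operatorname{tr}e^{\lambda\Gamma}\le n\exp(2\lambda\sqrt d+\lambda^2).\tag{16}$$
Assume $d\ge1$, since the other case is trivial. We have $\mathbb E\Gamma_{ij}\Gamma_{kl}=a_{ij}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Wick's formula thus writes $\mathbb E\operatorname{tr}\Gamma^{2q}$ as a sum over the gluings of the edges of a $2q$-cycle in pairs, in either orientation.

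A gluing yields a connected multigraph, say with $k$ vertices. It contributes the sum, over all labelings of these vertices, of the product of the edge variances. Bound the variances outside a spanning tree by one and sum over the leaves successively. The contribution is at most $nd^{k-1}$.

For the $d\times d$ GOE matrix $W$ with off-diagonal variance one, the same gluing contributes exactly $d^k$. Odd moments vanish, so
$$\mathbb E\operatorname{tr}e^{\lambda\Gamma}\le(n/d)\,\mathbb E\operatorname{tr}e^{\lambda W}\le n\,\mathbb Ee^{\lambda\lambda_{\max}(W)}.$$
Now $\mathbb E\lambda_{\max}(W)\le2\sqrt d$ (Davidson and Szarek, 2001), and $\lambda_{\max}(W)$ is $\sqrt2$-Lipschitz in standard Gaussian variables. Gaussian concentration proves (16).

**Step 2. Comparison.** Stahl's theorem (Stahl, 2013) states that, for symmetric $A$ and $E$, the function $x\mapsto\operatorname{tr}e^{A+xE}$ equals $\int e^{xy}\,d\sigma(y)$ for a positive measure $\sigma$ on $[\lambda_{\min}(E),\lambda_{\max}(E)]$.

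Let $X'$ be another symmetric matrix with zero diagonal and independent entries. Suppose that $\mathbb Ee^{\mu X_{ij}}\le\mathbb Ee^{\mu X'_{ij}}$ for all $i<j$ and $|\mu|\le\lambda$. Replacing one entry at a time and applying Stahl's theorem with $E=\lambda E_{ij}$ gives $\mathbb E\operatorname{tr}e^{\lambda X}\le\mathbb E\operatorname{tr}e^{\lambda X'}$.

By Taylor's formula,
$$\mathbb Ee^{\mu X_{ij}}=\prod_s(1+a_s),\qquad0\le a_s\le\tfrac12\mu^2w_{ijs}^2\operatorname{Var}(Y_{ijs})\,e^{|\mu w_{ijs}|}.$$
For (c), we may therefore take $X'_{ij}\sim N(0,\gamma S_{ij})$. Rescaling (16) with $d=1/\delta$ gives
$$\mathbb E\operatorname{tr}e^{\pm\lambda X}\le n\exp(2\lambda\sqrt{\gamma\omega}+\gamma\delta\omega\lambda^2).$$
Markov's inequality proves (c).

**Step 3. A randomly thinned Gaussian matrix.** Hoeffding's lemma and the inequality $\prod(1+a_s)-1\le(\sum a_s)\prod(1+a_s)$ give
$$\mathbb Ee^{\mu X_{ij}}\le e^{\mu^2/8},\qquad\mathbb Ee^{\mu X_{ij}}-1\le\tfrac12S_{ij}\mu^2e^{|\mu|+\mu^2/8}.$$
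Choose constants $K\ge1/4$ and $\gamma$ such that
$$\tfrac12\mu^2e^{|\mu|+\mu^2/8}\le\frac\gamma K\big(e^{K\mu^2/2}-1\big)\qquad\text{for all }\mu.\tag{17}$$
Step 2 then applies when $X'_{ij}$ is $N(0,K)$ with probability $1\wedge(\gamma S_{ij}/K)$ and zero otherwise.

Let $d$ be the maximum degree of the graph of retained entries. For $z>0$ and $R\ge1$, we have $2\lambda\sqrt{Kd}\le K\lambda^2/z+zd$. Jensen's inequality gives
$$\log\mathbb Ee^{zd}\le\frac1R\log\mathbb Ee^{Rzd}\le\frac1R\Big(\log n+\frac{\gamma\omega}K(e^{Rz}-1)\Big).$$
Apply (16) conditionally on the graph, and optimize Markov's inequality over $\lambda$ for both signs. With probability at least $1-2ne^{-\ell}$,
$$\|X\|^2\le4\Big(1+\frac1z\Big)\Big[K\Big(1+\frac1R\Big)\ell+\frac{\gamma\omega}R(e^{Rz}-1)\Big].$$

For (a), take $z$ small, $R=1$, $\gamma=e^z$ and $K=1/z+1/2$. Condition (17) follows from $e^y-1\ge ye^{y/2}$ and $|\mu|\le z+\mu^2/(4z)$.

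For (b), take $z=R$ large and $K=1/4+1/z$. Then (17) holds for a sufficiently large $\gamma$. ∎

**Lemma 11.** *Let $\omega/\log n\to\infty$. For each $\delta>0$ there is $c>0$ such that, eventually,*
$$\mathbb P\big(X/\sqrt\omega\preceq1+\delta+D/\omega\big)\ge1-e^{-c\omega}.$$

*Proof.* Fix an integer $K\ge3/\delta$ and put $N=\lceil4\omega\rceil$. Attach to each node $i$ a complete $N$-ary tree of depth $K$. Give the new edges independent uniform signs. Their magnitude is $\sqrt{(\omega-D_{ii})/N}$ at the first level and $\sqrt{\omega/N}$ at later levels.

The enlarged matrix $\widetilde X$ is a noise matrix of level $\omega+1/4$ and dimension $e^{o(\omega)}$. Apply Lemma 10(a) with $\ell$ a small multiple of $\omega$. With probability at least $1-e^{-c\omega}$, we get $\|\widetilde X\|\le(2+K^{-2})\sqrt\omega$.

Let $u\in\mathbb R^n$ be any unit vector, and put $a_j=1-j/K$. Extend $u$ to level $j\ge1$ of tree $i$ by coordinates of magnitude
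$$|u_i|\,(1-D_{ii}/\omega)^{1/2}\,a_jN^{-j/2}.$$
Choose their signs so that every tree edge contributes nonnegatively to the quadratic form.

Set $q=1-u^{\mathsf T}Du/\omega\in[0,1]$ and $\Sigma=\sum_{j=1}^Ka_j^2\le K$. The extended vector has squared norm $1+q\Sigma$, and $2\sum_{j=0}^{K-1}a_ja_{j+1}=1+2\Sigma-1/K$. Hence
$$u^{\mathsf T}Xu/\sqrt\omega+q(1+2\Sigma-1/K)\le(2+K^{-2})(1+q\Sigma).$$
This gives $u^{\mathsf T}Xu/\sqrt\omega\le2-q+3/K$, as required. ∎

### C.2 An approximate Dyson equation

The next lemma is a form of the matrix Dyson equation (see Ajanki et al., 2019). We give a direct proof, which needs no lower bound on the variances.

**Lemma 12.** *Let $\omega\to\infty$, $V=S/\omega$ and $H=A-X/\sqrt\omega$, where $A$ is deterministic and symmetric with $\|A\|=O(1)$. Suppose that $\mathcal E=\{H\succeq c\}$ has probability tending to one, for a constant $c>0$.*

*Then there is a deterministic $g\in[0,1/c]^n$ such that $B=A-\operatorname{diag}(Vg)$ is eventually positive definite. Moreover, uniformly in $i$,*
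$$(B^{-1})_{ii}=g_i+o(1),\qquad\mathbb E\big|(H^{-1})_{ii}\mathbf 1_{\mathcal E}-g_i\big|=o(1).$$

*Proof.* Write $W=X/\sqrt\omega=\sum_aw_a(Y_a-p_a)E_a$, where $a=(i,j,s)$, $E_a=E_{ij}$ and $|w_a|\le\omega^{-1/2}$. Then $\sum_sw_a^2v(p_a)=V_{ij}\le1/\omega$, and
$$\sum_{i<j}V_{ij}|E_{ij}y|^2\le|y|^2\qquad(y\in\mathbb C^n).\tag{18}$$

Put $\eta=\omega^{-1/10}\vee\mathbb P(\mathcal E^c)^{1/2}$ and $G=(H-\mathrm i\eta)^{-1}$, so that $\|G\|\le1/\eta$. Let $\partial_a$ denote the value at $Y_a=1$ minus the value at $Y_a=0$. The resolvent identity gives
$$\partial_aG=w_a(G+R_a)E_aG,\qquad\|R_a\|\le\omega^{-1/2}\eta^{-2},$$
where $G+R_a$ is the resolvent with $Y_a$ flipped. By the Efron–Stein inequality and (18),
$$\operatorname{Var}G_{kk}\le\mathbb E\sum_{i<j}V_{ij}\Big(8|G_{ki}G_{kj}|^2+\frac{2|E_{ij}Ge_k|^2}{\omega\eta^4}\Big)\le\frac6{\omega\eta^6}.\tag{19}$$

Next, the identity $\mathbb E[(Y_a-p_a)G]=v(p_a)\,\mathbb E\partial_aG$ yields
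$$\mathbb E[WG]=\mathbb E\sum_{i<j}V_{ij}E_{ij}GE_{ij}G+O(\omega^{-1/2}\eta^{-3}).$$
The error is in operator norm. To check it, test against two unit vectors and use Cauchy–Schwarz with (18).

Let $\mathbf d(G)$ be the vector of diagonal entries of $G$. Then
$$\sum_{i<j}V_{ij}E_{ij}GE_{ij}=\operatorname{diag}(V\mathbf d(G))+V\odot G.$$
Bounding absolute row sums by Cauchy–Schwarz gives $\|V\odot G\|\le\omega^{-1/2}\eta^{-1}$. For a fixed unit vector $y$, (19) gives
$$\mathbb E\big|\operatorname{diag}(V\mathbf d(G-\mathbb EG))\,y\big|^2\le6\omega^{-1}\eta^{-6}.$$
Replacing $\mathbf d(G)$ by its mean therefore changes the expression for $\mathbb E[WG]$ by $O(\omega^{-1/2}\eta^{-4})=o(1)$. Taking expectations in $(A-\mathrm i\eta-W)G=I$, we obtain
$$\big(A-\mathrm i\eta-\operatorname{diag}(V\mathbf d(\mathbb EG))\big)\,\mathbb EG=I+o(1).$$

Set $M=\mathbb E[H^{-1}\mathbf 1_{\mathcal E}]$ and $g=\mathbf d(M)$. Then $0\preceq M\preceq1/c$, and
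$$\mathbb E\|G-H^{-1}\mathbf 1_{\mathcal E}\|\le\eta/c^2+\mathbb P(\mathcal E^c)/\eta\to0.$$
With (19), this proves the last assertion of the lemma. It also gives $BM=I+o(1)$.

If $Bu=\lambda u$ with $|u|=1$, then $\lambda\,u^{\mathsf T}Mu=1+o(1)$, so $\lambda\ge c-o(1)$. Thus $B$ is positive definite and $M=B^{-1}+o(1)$. ∎

### C.3 An extremal problem for Bernoulli variances

Part (b) below rests on a weighted analogue of the theorem of Motzkin and Straus (1965).

**Lemma 13.** *(a) The maximum in (8) is attained at $k_*$. Moreover, $\bar\omega/2\le\nu\le2\bar\omega$ and $\nu(a\omega)\le a\nu(\omega)$ for $a\ge1$. If $n-1\ge\omega\to\infty$, then $\nu\to1$.*

*(b) For any $\omega>0$, any $P,P'\in\mathcal P(\omega,1)$ and any set $F$ of pairs,*
$$\|(P'-P)_F\|^2\le\nu\sum_{e\in F}\mathrm{kl}(P'_e,P_e).$$

*Proof.* (a) Let $f_k$ be the $k$th term in (8). For $k\le2\omega+1$, it equals $1-1/k$. For $k\ge2\omega+1$, it equals $4\omega(k-1-\omega)/(k(k-1))$, and $f_{k+1}-f_k$ has the sign of $2\omega+1-k$.

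If $j=\lceil2\omega\rceil\ge2$, then $f_{j+1}$ increases with $\omega$ on $[(j-1)/2,j/2]$ and equals $f_j$ at the left endpoint. This identifies $k_*$.

The bounds on $\nu$ follow from $f_2\ge\bar\omega/2$ and $f_k\le2\omega\wedge1$. The scaling inequality follows from the concavity of $p\mapsto v(p\wedge\frac12)$. The limit follows by taking $k=\lfloor\omega\rfloor+1$.

(b) We first show that, for every $P\in\mathcal P(\omega,1)$ and every probability vector $y$,
$$\sum_{i,j}v(P_{ij})y_iy_j\le\nu/4.\tag{20}$$
Let $y$ maximize the left side, with value $f>0$ and support $U$ of size $k\ge2$. The Lagrange conditions give $\sum_jv(P_{ij})y_j=f$ for all $i\in U$. Summing over $U$ and using the concavity of $v$,
$$kf=\sum_{j\in U}y_j\sum_{i\in U\setminus\{j\}}v(P_{ij})\le(k-1)\,v\Big(\frac\omega{k-1}\wedge\frac12\Big).$$
This proves (20).

Now discard from $F$ the pairs with $P'_e=P_e$. For $0<z<1$, the matrix $P^z=P+z(P'-P)$ belongs to $\mathcal P(\omega,1)$. For a unit vector $u$, Cauchy–Schwarz and (20) with $y_i=u_i^2$ give
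$$\big(u^{\mathsf T}(P'-P)_Fu\big)^2\le\frac\nu2\sum_{e\in F}\frac{(P'_e-P_e)^2}{v(P^z_e)}.$$
Multiply by $2(1-z)$ and integrate over $z$. Taylor's formula gives
$$\mathrm{kl}(P'_e,P_e)=\int_0^1(1-z)\frac{(P'_e-P_e)^2}{v(P^z_e)}\,dz,$$
so maximizing over $u$ proves (b). ∎
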